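# Beyond the Ramanujan Barrier in Decentralized Multi-Task Learning: The Optimal Communication Cost of Sheaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheaf-based federated multi-task learning (FMTL) saves communication by letting neighboring clients compare low-dimensional images of their models. We determine, to leading order, how much can be saved. Suppose that each client sends $D$ times its model size per exchange, and that the sheaf penalty must reproduce the all-to-all consensus penalty within a factor $1\pm\epsilon$. Ramanujan graphs give $\epsilon\approx2/\sqrt D$. We prove that the optimum for sheaves is $(1+o(1))/\sqrt D$. The factor two of the Alon–Boppana bound therefore disappears entirely, and sheaves need one quarter of the traffic of Ramanujan graphs. The optimum is approached for every number of clients, with a model size and a number of neighbors that do not grow with the network. We also show that a sheaf with the edge budget of a spanning tree can have condition number below six. The results extend to clients with different feature sets.

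## 1 Introduction

In decentralized FMTL, each client trains its own model, and a penalty on the edges of a network keeps related models close. The usual graph Laplacian penalty requires neighbors to exchange entire models (Dinh et al., 2022). Ben Issaid, Vepakomma and Bennis (2025) replace it with a sheaf Laplacian, so that each edge carries only a short linear image of a model. This accommodates different model sizes, and their experiments show large savings in transmitted bits.

Their work does not say how faithful a sheaf of a given size can be. It also leaves open whether sheaves are needed for the savings, since one can cut communication by passing to a sparser graph. For regular graphs the limit is classical: as the network grows, degree $D$ allows no better error than $2\sqrt{D-1}/D$, and Ramanujan graphs attain this value. This leads to the following question:

**"How accurately can a sheaf couple the clients for a given communication budget, and by how much can it outperform a graph?"**

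An elementary trace argument gives a lower bound of about $1/\sqrt D$. For large graphs that argument loses a factor of two. We show that for sheaves it is asymptotically sharp.

**Contributions.** We treat both the network and the restriction maps as design choices.

- Every sheaf with budget $D$ has error at least $1/\sqrt{D+1}-o(1)$ as the number of clients grows (Theorem 1).
- Our main result is that, for $D=k^2$ or $2k^2$, budget $D+\eta$ and error $1/\sqrt D+\eta$ are attainable for every $\eta>0$. The model size and the degree are independent of the number of clients (Theorem 3).
- Consequently, the least budget for error $\epsilon$ is $(1+O(\epsilon))\epsilon^{-2}$, compared with $(4+o(1))\epsilon^{-2}$ for Ramanujan graphs (Corollary 1).
- On the complete graph, with large models, the error $1/\sqrt D$ is attained exactly for every integer $D\ge2$. For $D=2$, this uses the smallest total edge dimension that can enforce consensus at all (Theorem 2).

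## 2 Related Work

**Sheaves and communication.** Hansen and Ghrist (2019) proposed approximating the constant sheaf by sheaves with small edge stalks, and called for spectrally advantageous constructions. Hansen (2021) raised the possibility of matrix-weighted graphs with better-than-Ramanujan expansion. When the weights are projections summing to $DI$ at each vertex, our budget is his algebraic degree $D$. We allow all positive semidefinite weights and count them by rank. With this convention, Theorems 1 and 3 confirm that possibility and give the optimal leading constant.

**Sparse graphs.** The Alon–Boppana bound (Nilli, 1991) is attained by the graphs of Lubotzky, Phillips and Sarnak (1988). Batson, Spielman and Srivastava (2012) proved a lower bound of about $1/\sqrt D$ for weighted sparsifiers of the complete graph. This was raised to $(2-o(1))/\sqrt D$ for graphs of large girth by Srivastava and Trevisan (2018), and for symmetric doubly stochastic matrices by Chen, Shi and Trevisan (2022).

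**Subspace packings.** Theorem 1 adapts the argument of Welch (1974). Theorem 2 combines two known ideas: equi-isoclinic subspaces obtained from commutation relations (Lemmens and Seidel, 1973), and the correspondence between harmonic subspace packings and matrix analogues of difference sets (Fickus et al., 2023). Chao et al. (2017) use Clifford algebras to pack nearly independent qubits. In the packing approach, the dimension grows with the number of clients, so Theorem 3 needs a different construction.

**Tools.** We use property (T) (Kazhdan, 1967) and strong convergence of random matrices (Haagerup and Thorbjørnsen, 2005). Angle estimates between root subgroups appear in Dymara and Januszkiewicz (2002) and Ershov and Jaikin-Zapirain (2010). Our sums of anticommuting variables follow the pattern of noncommutative central limit theorems (Speicher, 1992). The asymptotic commutativity of averages is a standard mean-field idea.

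## 3 Communication-Optimal Sheaves

### 3.1 Problem Setting

There are $N$ clients and $d$ features, each held by at least one client. Client $i$ holds $S_i\subseteq[d]$ and has a model $\theta_i\in\mathbb R^{S_i}$ of size $d_i=|S_i|$. A sheaf $\mathcal F$ on a graph $([N],\mathcal E)$ assigns to each edge two restriction maps $P_{ij},P_{ji}$ with values in $\mathbb R^{d_{ij}}$. Its Laplacian is defined by

$$\theta^TL_{\mathcal F}\theta=\sum_{\{i,j\}\in\mathcal E}\|P_{ij}\theta_i-P_{ji}\theta_j\|^2 .$$

The FMTL objective is $\sum_if_i(\theta_i)+\frac\lambda2\theta^TL_{\mathcal F}\theta$.

To evaluate the gradient, client $i$ sends $P_{ij}\theta_i$ to each neighbor $j$. Its **load** is $\sum_jd_{ij}/d_i$, and the **mean load** is $\sum_i\sum_jd_{ij}/\sum_id_i$.

Let $\mathcal C=\{(z|_{S_i})_i:z\in\mathbb R^d\}$ be the space of models that agree on all shared features. The sheaf has **distortion** at most $\epsilon$ if, for all $\theta$,

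$$(1-\epsilon)\operatorname{dist}(\theta,\mathcal C)^2\le\theta^TL_{\mathcal F}\theta\le(1+\epsilon)\operatorname{dist}(\theta,\mathcal C)^2. \tag{1}$$

For nonnegative losses, (1) keeps the whole objective within a factor $1\pm\epsilon$ of its uncompressed version. Unless stated otherwise, $S_i=[d]$ for all $i$.

**Remark 1.** Some requirement like (1) is necessary. If the objective is minimized freely over the maps, then $P_{ij}=0$ is optimal and the clients decouple.

### 3.2 A Lower Bound and a Compression Principle

**Theorem 1.** *For arbitrary feature sets, suppose that $\bar N=\sum_id_i/d>1$. A sheaf with mean load at most $D$ and distortion at most $\epsilon$ satisfies*

$$\epsilon^2\ge\frac{\bar N-D-1}{(D+1)(\bar N-1)}.$$

Both of our constructions compress a family of matchings to a subspace. Write $\tau$ for the normalized trace. We may use complex stalks, since regarding them as real spaces preserves load and distortion.

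Let $X(x)$, $x\in\mathcal X$, be finitely many involutions of the client set $\Omega$, identified with permutation matrices. Let $\mathcal R$ be a finite-dimensional Hilbert space, and let $E_x$ project $\mathcal R\otimes\mathbb C^{\mathcal X}$ onto its $x$-th summand.

**Lemma 1.** *Let $V$ be an isometry into $\mathcal R\otimes\mathbb C^{\mathcal X}$, let $\Pi=VV^*$, and put*

$$M=\sum_xV^*E_xV\otimes X(x). \tag{2}$$

*The blocks $M_{uv}$ are positive semidefinite and $\sum_vM_{uv}=I$. Moreover, $I-M$ is the Laplacian of a sheaf with $P_{uv}=P_{vu}$, degrees at most $|\mathcal X|$, and loads at most $1/\tau(\Pi)$.*

*Proof.* Theorem 1 and Lemma 1 are proved in Appendix A. ∎

### 3.3 Special Cases

**Connection with personalized FL.** For equal feature sets, $\operatorname{dist}(\theta,\mathcal C)^2=\sum_i\|\theta_i-\bar\theta\|^2$. This is the penalty of Hanzely and Richtárik (2020).

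**Connection with conventional FMTL.** The maps $P_{ij}=I/\sqrt D$ on a $D$-regular graph have load $D$. The distortion is the largest absolute value of a nontrivial eigenvalue of the random walk. It is at least $2\sqrt{D-1}/D-o(1)$ as $N\to\infty$.

**Connection with cross-silo FL.** If all pairs can communicate and the models are large, there is an exact construction with a uniform compression ratio $\gamma=d_{ij}/d$.

**Theorem 2.** *Let $N,D\ge2$ be integers and $d=2ND^{N-1}$. The complete graph carries a sheaf with $\gamma=D/N$ whose Laplacian has kernel $\mathcal C$ and all other eigenvalues in $\{1-D^{-1/2},\,1+D^{-1/2}\}$.*

*Proof.* See Appendix B. ∎

**Remark 2.** The condition $\ker L_{\mathcal F}=\mathcal C$ forces the total edge dimension to be at least $(N-1)d$. For $D=2$, Theorem 2 meets this count exactly, with condition number at most $3+2\sqrt2$ on $\mathcal C^\perp$.

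A scheme with the same count that treats coordinates separately must use a weighted spanning tree for each coordinate. Its condition number is then at least $(N-1)/2$. Indeed, let the branches at a centroid have sizes $n_e\le N/2$ and be attached with weights $w_e$. Testing on their indicators gives $\lambda_2n_e/2\le w_e$, while $\sum_ew_e\le\lambda_N$.

### 3.4 Proposed Construction & Optimality Analysis

**Theorem 3.** *Let $D\ge2$ be of the form $k^2$ or $2k^2$ with $k$ an integer, and let $\eta>0$. There are $d_0$ and $\delta_0$, depending only on $D$ and $\eta$, with the following property. For every $N\ge2$ and $d\ge d_0$, some graph on $N$ clients with maximum degree at most $\delta_0$ carries a sheaf with*

$$\text{every load}\le D+\eta,\qquad\text{distortion}\le\frac1{\sqrt D}+\eta .$$

*Proof.* The proof occupies Appendices C–F. ∎

By Lemma 1, the task is to find a projection $\Pi$ of trace about $1/D$ with $\|\Pi\mathbf X\Pi\|\approx D^{-1/2}$ away from the constants, where $\mathbf X=\sum_xE_x\otimes X(x)$. There are three steps.

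1. Two independent Clifford families give projections at exactly the required angle. Appendix C makes this robust to a bounded number of arbitrary correlations between the families.
2. Appendix D produces such families whenever changes of the label $x$ mostly commute and, on average, expand.
3. Appendix E constructs matchings with these two properties on finite Grassmannians, outside a small exceptional set. Appendix F repairs that set.

Let $D^\star(\epsilon)$ be the infimum of the mean loads at which distortion $\epsilon\in(0,1)$ is attainable for arbitrarily large $N$.

**Corollary 1.** *We have*

$$\epsilon^{-2}-1\le D^\star(\epsilon)\le(\epsilon^{-1}+1)^2.$$

*The same bounds hold if the model size and the degree must stay bounded.*

*Proof.* Let $N\to\infty$ in Theorem 1. For the upper bound, apply Theorem 3 with $D=(\lfloor1/\epsilon\rfloor+1)^2$ and small $\eta$. ∎

**Remark 3.** For different feature sets, group the features by the set of clients holding them. Suppose that every shared group has at least $d_0$ features. The direct sum of the sheaves for the groups then has the load and distortion in Theorem 3. By Theorem 1, this is asymptotically optimal for $\bar N\gg D\gg1$.

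## 4 Conclusion

Sheaves reproduce the all-to-all penalty to accuracy $\epsilon$ with load asymptotic to $\epsilon^{-2}$, and no sheaf does better. This is one quarter of the load of Ramanujan graphs, and it holds for bounded model size and degree. The result is an information limit rather than a practical design, because compactness arguments leave $d_0$ and $\delta_0$ unspecified. It remains open to find efficient constructions, to treat prescribed networks, and to determine the exact optimum at a fixed load.

## A Proofs of Theorem 1 and Lemma 1

*Proof of Theorem 1.* By (1), $\mathcal C\subseteq\ker L_{\mathcal F}$. Hence $P_{ij}$ and $P_{ji}$, padded with zero columns, are the same $d_{ij}\times d$ matrix $R_{ij}$. Put

$$t_{ij}=\|R_{ij}\|_F^2,\qquad t_{ii}=d_i-\sum_{j\ne i}t_{ij},\qquad M=I-L_{\mathcal F}.$$

For $i\ne j$ we have $\|M_{ij}\|_F=\|R_{ij}^TR_{ij}\|_F$, so $t_{ij}\le\sqrt{d_{ij}}\,\|M_{ij}\|_F$. Likewise, $t_{ii}=\operatorname{Tr}M_{ii}\le\sqrt{d_i}\,\|M_{ii}\|_F$. These numbers sum to $\bar Nd$ over all ordered pairs. Cauchy–Schwarz therefore gives

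$$(\bar Nd)^2\le(D+1)\bar Nd\,\|M\|_F^2 .$$

By (1), $\|M\|_F^2\le d+(\bar N-1)d\epsilon^2$. Rearranging proves the claim. ∎

*Proof of Lemma 1.* Let $F_{uv}=\sum_{x:X(x)u=v}E_x$. These projections are symmetric in $u,v$ and sum to $I$ over $v$, and $M_{uv}=V^*F_{uv}V$. For $u\ne v$, take the range of $F_{uv}$ as the edge stalk and $P_{uv}=P_{vu}=F_{uv}V$. The Laplacian is $I-M$. The edge dimensions at a client sum to at most $|\mathcal X|\dim\mathcal R=\operatorname{rank}(\Pi)/\tau(\Pi)$. ∎

## B Proof of Theorem 2

Let $C,S$ be the clock and shift matrices on $\mathbb C^D$. On $\mathcal R=(\mathbb C^D)^{\otimes N}$, define

$$g_j=C^{\otimes j}\otimes S\otimes I,\qquad p_j=\frac1D\sum_{a=0}^{D-1}g_j^a\qquad(0\le j<N).$$

Each $p_j$ is a projection of trace $1/D$. Distinct $g_j,g_l$ commute up to a primitive $D$-th root of unity. Thus $p_jg_l^ap_j=0$ for $0<a<D$, and $p_jp_lp_j=p_j/D$.

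Apply Lemma 1 with $\Omega=\mathcal X=\mathbb Z_N$, $X(x)u=x-u$ and $\Pi=\sum_jp_j\otimes\widehat E_j$, where $\widehat E_j$ projects onto the $j$-th Fourier vector. The complex dimensions of the vertex and edge stalks are $ND^{N-1}$ and $D^N$.

Put $\zeta=e^{2\pi i/N}$ and $Z=\sum_x\zeta^xE_x$. The operator $M$ sends the function $u\mapsto\zeta^{au}y$ to $u\mapsto\zeta^{-au}V^*Z^aVy$. Conjugation by $Z$ shifts the $\widehat E_j$, so $\Pi Z^{-a}\Pi Z^a\Pi=\Pi/D$ for $a\ne0$. Therefore $M^2=I/D$ on $\mathcal C^\perp$, while $M=I$ on $\mathcal C$. ∎

## C A Robust Projection

From now on, fix $D\in\{k^2,2k^2\}$ and $0<\eta<1/(4D)$.

A *Clifford family* is a tuple of self-adjoint operators satisfying $\{\psi_i,\psi_j\}=2\delta_{ij}$, where $\{A,B\}=AB+BA$. Let $\mathrm{Cl}_n$ be the universal algebra of such an $n$-tuple. For even $n$ it is a full matrix algebra. Monomials with index sets $A,A'$ commute up to the sign

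$$(-1)^{|A||A'|-|A\cap A'|}. \tag{3}$$

For $Q\in M_k\otimes\mathrm{Cl}_n$ and any tuple $\psi$, define $Q(\psi)$ by expanding $Q$ in ordered monomials and substituting. Different substitutions share the factor $M_k$.

**Lemma 2.** *There is $\beta>0$ with the following property. For every integer $C\ge1$ there are an even $n$ and a projection $Q\in M_k\otimes\mathrm{Cl}_n$, with $\tau(Q)\ge1/D-\eta$, such that*

$$\|Q(\psi)Q(\psi')\|\le D^{-1/2}+\eta$$

*whenever $\psi,\psi'$ are Clifford families, $\{\psi_i,\psi'_j\}=2\vartheta_{ij}$, and the real matrix $\vartheta$ has at most $C$ singular values above $\beta$.*

It is essential that $\beta$ does not depend on $C$.

*Proof.* **Step 1: the case $\vartheta=0$.** For a large even $m$, the even part of $\mathrm{Cl}_{m-1}$ is a large full matrix algebra. Choose matrix units $(e_{xy})_{x,y\le k}$ in it such that $e=\sum_xe_{xx}$ has trace at least $1-\eta/2$. Let $f_{xy}$ be the matrix units of $M_k$. Then

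$$Q_1=\frac1k\sum_{x,y}f_{xy}\otimes e_{xy}$$

is a projection of trace $\tau(e)/k^2$. Set $Q_0=Q_1$ if $D=k^2$, and $Q_0=Q_1(1+\psi_m)/2$ if $D=2k^2$. In both cases $\tau(Q_0)\ge1/D-\eta/2$.

If two families anticommute, their even elements commute, and multiplying out gives $Q_1Q_1'Q_1=k^{-2}Q_1e'$. The projections $(1+\psi_m)/2$ and $(1+\psi_m')/2$ commute with $Q_1$ and $Q_1'$, and their product has norm $2^{-1/2}$. Hence

$$\|Q_0Q_0'\|\le D^{-1/2}. \tag{4}$$

**Step 2: an odd polynomial with small derivatives.** Let $p\ge3$ be odd and put $\kappa=4/\sqrt p$. A *block* $B$ has one generator $\psi_j$ for each edge $j$ of the complete graph on $\{0,\dots,p\}$. For $1\le u\le p$, let $\Psi_u$ be the product of the $p$ generators at $u$, multiplied by a phase to make it self-adjoint. Define

$$s_B=\frac1{\sqrt p}\sum_{u=1}^p\Psi_u,\qquad\partial_j=\frac1{\sqrt p}\sum_{u\in j\setminus\{0\}}\psi_j\Psi_u .$$

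The $\partial_j$ are even and self-adjoint. We claim that, for real coefficients,

$$\Big\|\sum_{j\in B}o_j\partial_j\Big\|\le\kappa\Big(\sum_{j\in B}o_j^2\Big)^{1/2}. \tag{5}$$

Choose a uniformly random set $A\subseteq\{0,\dots,p\}$. Keep the term $\psi_{\{u,u'\}}\Psi_u$ only if $u\in A$ and $u'\notin A$. The kept terms are self-adjoint unitary monomials of even degree $p-1$. Two of them share $p-2$ generators if they have the same $u$, and one generator otherwise. By (3) they anticommute, so the norm of a real combination is the Euclidean norm of its coefficients. Each edge contributes at most one kept term, and each term is kept with probability $1/4$. Averaging over $A$ proves (5).

**Step 3: definition of $Q$.** On $b$ disjoint blocks, put $s=b^{-1/2}\sum_Bs_B$. By (3), the $\Psi_u$ in one block commute. Under $\tau$ they are independent uniform signs, because every nonempty product of them is a nonconstant monomial. Thus $s_B^2\ge1/p$, $\tau(s_B^2)=1$ and $\tau(s_B^4)\le3$.

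Different $s_B$ anticommute, so $s^2=b^{-1}\sum_Bs_B^2$, and these summands are independent under $\tau$. It follows that $s$ is invertible and $\tau((s^2-1)^2)\le2/b$.

Take copies $s_1,\dots,s_m$ on disjoint sets of generators. The total number $n$ of generators is even. The odd elements $\operatorname{sgn}s_a$ form a Clifford family. Fix a smooth, even, compactly supported function $g:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ where $1/2\le x^2\le3/2$. Define

$$\widehat Q=Q_0(\operatorname{sgn}s_1,\dots,\operatorname{sgn}s_m),\qquad T=\widehat Q\prod_ag(s_a),\qquad Q=\widehat Q\prod_a\mathbf 1_{[1/2,\,3/2]}(s_a^2).$$

Even functions of $s_a$ commute with every $s_{a'}$. Hence $Q$ is a projection, and $Q=\widehat QQ=TQ$. Chebyshev's inequality gives $\tau(Q)\ge\tau(Q_0)-8m/b$.

The element $T$ is a fixed $M_k$-linear combination of products of the operators $g(s_a)$ and $g(s_a)\operatorname{sgn}s_a$. Smooth compactly supported functions are operator Lipschitz, by Fourier inversion. So there is a constant $L$, independent of $p$ and $b$, such that any two Clifford families satisfy

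$$\|T(\psi')-T(\chi)\|\le L\max_a\|s_a(\psi')-s_a(\chi)\|. \tag{6}$$

Fix $p$ so that $3L\kappa\le\eta$, and set $\beta=1/(3p^2)$. Given $C$, we will take $b$ large.

**Step 4: rotating the families apart.** Let $c:\mathbb R^{2n}\to\mathrm{Cl}_{2n}$ be the linear map with $c(v)^2=|v|^2$. The matrix of anticommutators of $(\psi,\psi')$ is positive semidefinite. So there are orthonormal frames $(v_i)$ and $(w_j)$ in $\mathbb R^{2n}$ with $\langle v_i,w_j\rangle=\vartheta_{ij}$. The algebra generated by $\psi,\psi'$ is a quotient of the one generated by $c(v_i),c(w_j)$. We may therefore assume that $\psi_i=c(v_i)$ and $\psi'_j=c(w_j)$.

The singular value decomposition gives an orthogonal matrix $(o_{lj})$, orthonormal bases $(\tilde v_l)$ of $\operatorname{span}(v_i)$ and $(z_l)$ of its complement, and angles $\alpha_l\in[0,\pi/2]$, such that the orthonormal frame

$$w_j(t)=\sum_lo_{lj}\big(\sin(t\alpha_l)\tilde v_l+\cos(t\alpha_l)z_l\big)$$

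satisfies $w_j(1)=w_j$. The numbers $\sin\alpha_l$ are the singular values of $\vartheta$ in decreasing order, so $\alpha_l\le2\beta$ for $l>C$. The family $\chi_j=c(w_j(0))$ anticommutes with $\psi$.

We have $\dot w_j=\sum_lo_{lj}\alpha_ly_l$, where the vectors $y_l=\cos(t\alpha_l)\tilde v_l-\sin(t\alpha_l)z_l$ are orthonormal and orthogonal to all $w_j(t)$. Evaluate $s=s_a$ and its $\partial_j$ on the family $c(w_j(t))$, and put $\partial_j=0$ for generators not used by $s$. Differentiating each monomial gives

$$\dot s=b^{-1/2}\sum_jc(\dot w_j)\partial_j=\sum_l\alpha_lc(y_l)Z_l,\qquad Z_l=b^{-1/2}\sum_jo_{lj}\partial_j .$$

Every $c(y_l)$ commutes with every $\partial_j$, and $\partial_j$'s from different blocks commute. Write $\dot s=A_1+A_2$, where $A_1$ contains the terms with $l\le C$.

*Large angles.* By (5) and Cauchy–Schwarz,

$$\Big\|\sum_lx_lZ_l\Big\|\le\kappa|x|\quad\text{for real }x,\qquad\|[Z_l,Z_{l'}]\|\le2\kappa^2/b .$$

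For fixed $C$, these bounds imply that $\|\sum_{l\le C}Z_l^2\|\le\kappa^2+o(1)$ uniformly as $b\to\infty$. Indeed, any sequence of such tuples commutes modulo sequences tending to zero in norm, and by the first bound its joint spectrum lies in the ball of radius $\kappa$. Since

$$A_1^2=\sum_{l\le C}\alpha_l^2Z_l^2+\sum_{l<l'\le C}\alpha_l\alpha_{l'}c(y_l)c(y_{l'})[Z_l,Z_{l'}]$$

and $\alpha_l\le\pi/2$, we get $\|A_1\|\le2\kappa$ for large $b$.

*Small angles.* Write $A_2=b^{-1/2}\sum_jc(u_j)\partial_j$ with $u_j=\sum_{l>C}o_{lj}\alpha_ly_l$. The Gram matrix of the $u_j$ is at most $4\beta^2I$. Antisymmetric terms from different blocks cancel in the square, so

$$A_2^2=\frac1b\sum_{j,j'}\langle u_j,u_{j'}\rangle\partial_j\partial_{j'}+\frac1{2b}\sum_B\sum_{j,j'\in B}[c(u_j),c(u_{j'})]\,\partial_j\partial_{j'} .$$

The first term lies between $0$ and $4\beta^2b^{-1}\sum_j\partial_j^2$. A block has at most $p^2$ generators, $|u_j|\le2\beta$, and $\|\partial_j\|\le\kappa$. Hence $\|A_2\|^2\le4\beta^2\kappa^2(p^2+p^4)\le\kappa^2$.

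Integrating over $t$ gives $\|s_a(\psi')-s_a(\chi)\|\le3\kappa$. The families $(\operatorname{sgn}s_a(\psi))_a$ and $(\operatorname{sgn}s_a(\chi))_a$ anticommute, so (6) and (4) yield

$$\|Q(\psi)Q(\psi')\|\le\|\widehat Q(\psi)T(\psi')\|\le\|\widehat Q(\psi)\widehat Q(\chi)\|+\eta\le D^{-1/2}+\eta .$$

Taking also $b\ge16m/\eta$ gives the trace bound. ∎

## D From Expansion to the Optimal Angle

Let $\beta$ be as in Lemma 2.

**Lemma 3.** *For every $r$ there is $K_0$ with the following property. Let $\sigma_1,\dots,\sigma_K$, with $K\ge K_0$, be commuting self-adjoint unitaries on a finite-dimensional space $\mathcal L$. There are a finite-dimensional space $\mathcal R$ and a projection $\Pi$ on $\mathcal R\otimes\mathcal L$, with $\tau(\Pi)\ge1/D-2\eta$, such that*

$$\|\Pi\mathbf X\Pi\|\le D^{-1/2}+2\eta$$

*for every Hilbert space $\mathcal H$ and every unitary $\mathbf X$ on $\mathcal L\otimes\mathcal H$ whose conjugates $\sigma_\mu'=\mathbf X\sigma_\mu\mathbf X^*$ satisfy:*

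1. *each $\sigma_\mu$ commutes with all but at most $r$ of the $\sigma'_\nu$, and vice versa;*
2. $\|K^{-1}\sum_\mu\sigma_\mu\sigma'_\mu\|\le\beta/2$.

Here operators are extended by the identity on the remaining tensor factors.

*Proof.* Take $n$ and $Q$ from Lemma 2 with $C=\lceil(14(r+1)/\beta)^2\rceil$.

**Step 1: auxiliary matrices.** We choose Hermitian matrices $\xi_{\mu i}$, for $\mu\le K$ and $i\le n$, with different $\mu$ acting on different tensor factors. We require $|\tau(\xi_{\mu i}\xi_{\mu j})-\delta_{ij}|\le1/K$ and, for all $\mu,\nu$ and all real coefficients,

$$\Big\|\sum_iz_i\xi_{\mu i}\Big\|\le3|z|,\qquad\Big\|\sum_{i,j}z_{ij}(\xi_{\mu i}\xi_{\nu j}-\delta_{\mu\nu}\delta_{ij})\Big\|\le7\|z\|_F. \tag{7}$$

We use the theorem of Haagerup and Thorbjørnsen. For independent normalized GUE matrices of growing size, the norm and the trace of every fixed polynomial with matrix coefficients converge almost surely to their values on free semicircular elements.

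These elements can be written as $x_i=\ell_i+\ell_i^*$, with $\ell_i^*\ell_j=\delta_{ij}$. Hence $\|\sum_ja_j\otimes x_j\|\le2(\sum_j\|a_j\|^2)^{1/2}$ for all matrices $a_j$. The identity $x_ix_j-\delta_{ij}=\ell_i\ell_j+\ell_i\ell_j^*+\ell_i^*\ell_j^*$ also gives $\|\sum z_{ij}(x_ix_j-\delta_{ij})\|\le3\|z\|_F$.

Choose the families one at a time. If the next family were $(x_i)$, the new inequalities in (7) would hold with constants $2$ and $6$. A sufficiently large GUE sample therefore works, since convergence of seminorms on a finite-dimensional space is uniform on its unit sphere.

**Step 2: two almost Clifford families.** Let $c_1,\dots,c_K$ be a Clifford family on a further tensor factor. Let $\mathcal R$ be the product of all these factors and $\mathbb C^k$. Define

$$y_{\mu i}=c_\mu\xi_{\mu i}\sigma_\mu,\qquad\psi_i=K^{-1/2}\sum_\mu y_{\mu i},$$

and let primes denote conjugation by $\mathbf X$. The $y_{\mu i}$ with different $\mu$ anticommute, so

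$$\{\psi_i,\psi_j\}=\{\psi_i',\psi_j'\}=2G_{ij},\qquad G_{ij}=\frac1{2K}\sum_\mu\{\xi_{\mu i},\xi_{\mu j}\}.$$

In particular, $\|\psi_i\|\le3$. Put $\Delta=\sum_{i,j}(G_{ij}-\delta_{ij})^2$. Each $G_{ij}$ averages bounded terms on separate factors, so $\tau(\Delta)=O(n^2/K)$.

Write $\mu\sim\nu$ if $\mu=\nu$ or $[\sigma_\mu,\sigma'_\nu]\ne0$. For all other pairs, $y_{\mu i}$ and $y'_{\nu j}$ anticommute. With $\operatorname{Re}A=(A+A^*)/2$, put

$$\Theta_{ij}=\tfrac12\{\psi_i,\psi_j'\}=\frac1K\sum_{\mu\sim\nu}\operatorname{Re}(y_{\mu i}y'_{\nu j}),\qquad\Xi=\frac1K\sum_\mu\operatorname{Re}(\sigma_\mu\sigma_\mu').$$

There are at most $(r+1)K$ pairs $\mu\sim\nu$. By (7) and condition 2,

$$\Big\|\sum_{i,j}z_{ij}(\Theta_{ij}-\delta_{ij}\Xi)\Big\|\le7(r+1)\|z\|_F,\qquad\|\Xi\|\le\beta/2. \tag{8}$$

Each summand of $G_{ij}$, $\Theta_{ij}$ or $\Xi$ commutes with $y_{\mu l}$ for all but $r+2$ values of $\mu$, and likewise with $y'_{\mu l}$. Hence the commutators of these three averages with $\psi_l$ and $\psi'_l$ have norm $O_r(K^{-1/2})$.

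**Step 3: the projection.** For $0<t<1$, let $\Pi_t$ be the spectral projection on $[0,t]$ of

$$\Lambda=\Delta+(1-Q(\psi))^*(1-Q(\psi)).$$

It does not depend on $\mathbf X$.

Consider any sequence of instances with $K\to\infty$. Since $\tau(\Delta)\to0$, every limit of the traces of polynomials in $\psi$ vanishes on the ideal generated by the Clifford relations. Such a limit is the unique trace of $M_k\otimes\mathrm{Cl}_n$. Thus the spectral distribution of $\Lambda$ converges to that of $1-Q$, and $\tau(\Pi_t)\to\tau(Q)$ for every fixed $t$.

It remains to show that some $t$ gives the norm bound for all large $K$. Suppose not. Then there are instances with $t\to0$ and $K\to\infty$, and unit vectors $\phi\in\operatorname{ran}\Pi_t$ and $\phi'\in\mathbf X\operatorname{ran}\Pi_t$, such that $|\langle\phi,\phi'\rangle|>D^{-1/2}+2\eta$.

All the operators above are uniformly bounded, so we may pass to a Hilbert space ultraproduct. There

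$$\Delta\phi=\Delta\phi'=0,\qquad Q(\psi)\phi=\phi,\qquad Q(\psi')\phi'=\phi'.$$

By Step 2, $G_{ij}$, $\Theta_{ij}$ and $\Xi$ are central in the $C^*$-algebra generated by $\psi,\psi',\Xi$. Restrict this algebra to the invariant subspace $\ker\Delta$, on which $\psi$ and $\psi'$ are Clifford families.

In each irreducible representation of the restricted algebra, $\Theta$ becomes a real matrix $\vartheta$ and $\Xi$ becomes a scalar $x$. By (8), $|x|\le\beta/2$ and $\|\vartheta-xI\|_F\le7(r+1)$. So at most $C$ singular values of $\vartheta$ exceed $\beta$, and Lemma 2 applies. Taking the supremum over these representations gives $\|Q(\psi)Q(\psi')\|\le D^{-1/2}+\eta$ on $\ker\Delta$. This contradicts the lower bound on $|\langle\phi,\phi'\rangle|$. ∎

## E Matchings on Finite Grassmannians

### E.1 Construction

Lubotzky, Phillips and Sarnak give non-bipartite $74$-regular Ramanujan graphs of arbitrarily large girth. Let $H$ be one of them, with $|H|$ vertices and girth greater than $2\ell+1$, where $\ell$ is chosen later. The nontrivial eigenvalues of its random walk matrix $\mathsf P$ have modulus at most $2\sqrt{73}/74<1/4$.

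Let $A_v$ be the set of endpoints of walks of length $\ell$ from $v$. By the girth condition, the $A_v$ are independent sets of equal size.

Let $J$ be the set of directed edges of $H$, and write $|J|=2h$. Let $T_v$ and $\bar T_v$ be the sets of edges leaving and entering $v$. Then $T_v$ meets $\bar T_{v'}$ exactly when $v$ and $v'$ are adjacent.

Put $\Gamma=GL(\mathbb Z^J)$, and let $\iota\in\Gamma$ reverse all edges. For $g\in SL_{74}(\mathbb Z)$, let $g_v$ be its copy acting on the coordinates $T_v$. Then $\bar g_v=\iota g_v\iota$ acts on $\bar T_v$.

Let $\Sigma\subset SL_{74}(\mathbb Z)$ consist of the identity, the elementary matrices $e_{ij}$, and the products $e_{ij}e_{jl}$ with $i,j,l$ distinct. The pairs $(g,g^{-1})$, $g\in\Sigma$, generate $SL_{74}(\mathbb Z)^2$. Indeed, for $a=e_{ij}$ and $b=e_{jl}$,

$$(a,a^{-1})\,(b,b^{-1})\,(ab,(ab)^{-1})^{-1}=(1,e_{il}).$$

Fix a surjection $g:\mathbb F_2^t\to\Sigma$. The group $SL_{74}(\mathbb Z)^2$ has property (T): in every unitary representation, some generator moves each unit vector orthogonal to the invariant vectors by at least a fixed amount. Since $1\in\Sigma$, there is an absolute constant $\rho\in(0,1)$ such that, in every unitary representation,

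$$\big\|\mathbb E_y\,(g(y),g(y)^{-1})\big\|\le\rho\quad\text{on the complement of the invariant vectors.} \tag{9}$$

The label set is $\mathcal X=(\mathbb F_2^t)^{V(H)}$. Define

$$Y(x)=\prod_vg(x_v)_v,\qquad\bar Y(x)=\iota Y(x)\iota,\qquad X(x)=Y(x)\,\iota\,Y(x)^{-1}=Y(x)\bar Y(x)^{-1}\iota .$$

Each $X(x)$ is an involution.

For a prime $q$, the group $\Gamma$ acts on the set $\Omega_q$ of $h$-dimensional subspaces of $\mathbb F_q^J$. Call a subspace *good* if all $h\times h$ minors of a basis matrix are nonzero, and *bad* otherwise. The proportion of bad subspaces tends to zero as $q\to\infty$.

### E.2 Expansion on Good Points

For $S\subseteq J$, let $F_S$ be the projection of $\ell^2(\Omega_q)$ onto the functions invariant under $SL(\mathbb F_q^S)$. Put $R_v=F_{T_v}F_{\bar T_v}$ and

$$\Phi_v=\prod_{u\in A_v}\big(\rho+(1-\rho)R_u\big),\qquad\Phi=\mathbb E_v\Phi_v,\qquad\beta_\ell=100\cdot16^{-\ell}+\rho^{4^\ell/20}.$$

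The factors of $\Phi_v$ commute, because $A_v$ is independent. Note that $\beta_\ell\to0$ as $\ell\to\infty$.

**Lemma 4.** *As $q\to\infty$, uniformly over functions $f$ with zero sum that are supported on good points,*

$$\langle f,\Phi f\rangle\le(\beta_\ell+o(1))\|f\|^2 .$$

*Proof.* **Step 1: a commutative limit.** We work with bounded sequences of operators indexed by $q$, modulo sequences tending to zero in norm. For $i\ne j$, let $U_{ij}$ be the average over the root subgroup $\{e_{ij}(a):a\in\mathbb F_q\}$.

Two root subgroups commute unless, in some order, they have the form $ij$ and $jl$. In that case they generate a Heisenberg group if $l\ne i$, and $SL_2(\mathbb F_q)$ if $l=i$. Either group has at most $q^3$ elements, and the $q^3-q^2$ products $e_{ij}(a)e_{jl}(b)e_{ij}(c)$ with $b\ne0$ are distinct. If $U$ denotes the average over this group, it follows that

$$\|U_{ij}U_{jl}-U\|^2=\|U_{ij}U_{jl}U_{ij}-U\|\le2/q .$$

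In the limit, therefore, all $U_{ij}$ commute, and $U_{ij}U_{jl}\le U_{il}$ for distinct $i,j,l$.

By Gaussian elimination, every element of $SL(\mathbb F_q^S)$ is a product of a number of root elements bounded independently of $q$. In the limit, each of these fixes the range of $\prod_{i\ne j\in S}U_{ij}$, uniformly in the element. Hence this product equals $F_S$ in the limit.

**Step 2: characters.** Let $\chi$ be a character of the commutative algebra generated by the $U_{ij}$, and suppose that $\chi(F_S)=0$ whenever $|S|>h$. We show that $\chi(\Phi)\le\beta_\ell$.

Let $W=\{v:\chi(R_v)=1\}$. Consider a connected component, with sides $C_0$ and $C_1$, of the bipartite double cover of $H[W]$. Let $S$ be the union of the sets $T_v$ for $v\in C_0$ and $\bar T_v$ for $v\in C_1$. These sets overlap in a connected pattern, so the transitivity in Step 1 gives $\chi(F_S)=1$. Thus $|S|\le h$, which forces $|C_0|,|C_1|\le|H|/2$. The spectral bound on $\mathsf P$ now gives

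$$\langle\mathbf 1_{C_0},\mathsf P\mathbf 1_{C_1}\rangle\le\frac{|C_0||C_1|}{|H|}+\frac14\sqrt{|C_0||C_1|}\le\frac38(|C_0|+|C_1|).$$

Summing over components,

$$|W|-|W^c|\le\langle\mathbf 1_W,\mathsf P\mathbf 1_W\rangle\le\tfrac34|W|.$$

So $|W^c|\ge|H|/5$.

The function $\mathsf P^\ell\mathbf 1_{W^c}$ has mean at least $1/5$ and variance at most $16^{-\ell}$. It is therefore at least $1/10$ at all but a fraction $100\cdot16^{-\ell}$ of the vertices. The entries of $\mathsf P^\ell$ are at most $|H|^{-1}+4^{-\ell}\le2\cdot4^{-\ell}$. Hence $|A_v\setminus W|\ge4^\ell/20$ wherever the function is at least $1/10$, and

$$\chi(\Phi)=\mathbb E_v\,\rho^{|A_v\setminus W|}\le\beta_\ell .$$

Every other character satisfies $\chi(\Phi)\le1\le\sum_{|S|>h}\chi(F_S)$. Returning to finite $q$, we obtain the operator inequality

$$\Phi\le\beta_\ell+o(1)+\sum_{|S|>h}F_S .$$

**Step 3: large sets act transitively.** Let $|S|>h$, and take basis matrices of two good subspaces. Their rows outside $S$ are linearly independent, so we can change bases to make those rows agree. Their rows in $S$ form two matrices of rank $h<|S|$, and some element of $SL(\mathbb F_q^S)$ maps one to the other. All good points thus lie in a single orbit, so $F_Sf=0$ for the functions $f$ in the statement. ∎

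### E.3 The Compressed Operator

For $\mu=(v,a)$, where $a\in\mathcal X$ is supported in $A_v$, let $\sigma_\mu$ be translation by $a$ on $\mathcal L=\mathbb C^{\mathcal X}$. Given a unitary representation $\pi$ of $\Gamma$, put $\mathbf X=\sum_xE_x\otimes\pi(X(x))$. The operator $\sigma'_\mu$ moves the label $x$ to $x+a$ and applies the image under $\pi$ of

$$X(x+a)X(x)^{-1}=Y(x+a)\,\big[\bar Y(x+a)^{-1}\bar Y(x)\big]\,Y(x)^{-1}.$$

The bracket acts only on $\bigcup_{u\in A_v}\bar T_u$ and depends only on the labels in $A_v$. Factors of $Y$ at vertices neither in nor adjacent to $A_v$ cancel. The expression therefore depends only on labels within distance $\ell+1$ of $v$.

It follows that $\sigma'_{(v,a)}$ commutes with $\sigma_{(v',a')}$ whenever $\operatorname{dist}(v,v')>2\ell+1$. So condition 1 of Lemma 3 holds with an $r$ that depends on $\ell$ but not on $H$ or $\pi$.

We now fix the parameters, in this order:

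1. Choose $\ell$ with $\beta_\ell\le\beta/2$. This determines $r$ and $K_0$.
2. Choose $H$ with at least $K_0$ vertices.
3. Take $\Pi=VV^*$ from Lemma 3.

Let $M_q$ be the operator (2) on $\Omega_q$. Its stalk dimension and its degree bound do not depend on $q$. Measure distances in $\Omega_q$ using a fixed finite symmetric generating set of $\Gamma$ that contains all $X(x)$.

**Lemma 5.** *For all sufficiently large $R$ and all primes $q\ge R$,*

$$\|M_qf\|\le(D^{-1/2}+3\eta)\|f\|$$

*for every stalk-valued function $f$ with zero sum whose support has distance at least $R$ from the bad points.*

*Proof.* Otherwise there is a sequence of counterexamples of norm one with $R,q\to\infty$. In an ultraproduct of the corresponding spaces $\ell^2(\Omega_q)$, consider the bounded sequences of zero-sum functions whose supports have distance tending to infinity from the bad points. Their closed span $\mathcal H$ is $\Gamma$-invariant. Let $\pi$ be the representation on $\mathcal H$. The counterexamples give $\|\Pi\mathbf X\Pi\|\ge D^{-1/2}+3\eta$. To contradict Lemma 3, it suffices to verify its condition 2.

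The operator $\mathbb E_\mu\sigma_\mu\sigma'_\mu$ is block diagonal in $x$, with blocks $\mathbb E_{v,a}\pi(X(x+a))\,\pi(X(x))^{-1}$. Fix $x$ and work first in $\ell^2(\Omega_q)$. The sets $T_u,\bar T_u$ with $u\in A_v$ are pairwise disjoint, so

$$\mathbb E_aX(x+a)=Y(x)\Big(\prod_{u\in A_v}B_u\Big)\bar Y(x)^{-1}\iota, \tag{10}$$

where

$$B_u=g(x_u)_u^{-1}\;\mathbb E_y\big[g(y)_u\,\bar g(y)_u^{-1}\big]\;\bar g(x_u)_u .$$

Since $SL_{74}(\mathbb Z)$ surjects onto $SL_{74}(\mathbb F_q)$, the projection onto the invariant vectors in (9) is $R_u$. Thus $B_u$ commutes with $R_u$, is the identity on its range, and has norm at most $\rho$ on its kernel. Operators belonging to different $u\in A_v$ commute. Hence $\prod_uB_u=\Phi_v^{1/2}O_v\Phi_v^{1/2}$ with $\|O_v\|\le1$, and Cauchy–Schwarz gives

$$\Big|\Big\langle f,\ \mathbb E_v\prod_{u\in A_v}B_u\,f'\Big\rangle\Big|\le\langle f,\Phi f\rangle^{1/2}\langle f',\Phi f'\rangle^{1/2}.$$

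The outer factors in (10) do not depend on $v$, and they preserve the class of sequences defining $\mathcal H$. Lemma 4 therefore gives $\|\mathbb E_{v,a}\pi(X(x+a))\|\le\beta_\ell\le\beta/2$, as required. ∎

## F Proof of Theorem 3

Fix a large integer $R$ for which Lemma 5 holds. For large $N$, let $q$ be the largest prime with $|\Omega_q|\le N$. Since $|\Omega_q|\sim q^{h^2}$ and the ratio of consecutive primes tends to one, $|\Omega_q|=N-o(N)$. Add $N-|\Omega_q|$ points fixed by $\Gamma$ and declare them bad. Lemma 1 gives an operator $M$ and a sheaf on $N$ clients, with loads at most $D_1=(1/D-2\eta)^{-1}$.

**Repairing the bad set.** Define

$$w(u)=\min\{1,\max\{0,\operatorname{dist}(u,\mathrm{bad})/R-1\}\},\qquad\mathcal B=\{u:w(u)<1\}.$$

The generating set and $R$ are fixed, so $|\mathcal B|=o(N)$. Multiply both restriction maps on each edge $\{u,v\}$ by $\sqrt{w(u)w(v)}$. Then join each $u\in\mathcal B$ to $R$ clients outside $\mathcal B$, using no such client twice. On these new edges, use the restriction maps $\sqrt{(1-w(u)^2)/R}\;I$. Parallel edges are merged by taking the direct sum of their stalks.

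The new Laplacian vanishes on $\mathcal C$ and has the form

$$L=G-wMw-A.$$

Here $A$ is the weighted adjacency operator of the disjoint stars, so $\|A\|\le R^{-1/2}$. The operator $G$ is block diagonal. Its block at $u$ is $w(u)\sum_vw(v)M_{uv}$ plus the total star weight at $u$. The $M_{uv}$ are positive semidefinite with sum $I$, and $w$ changes by at most $1/R$ along an original edge. Hence $\|G-I\|\le2/R$.

Let $f$ have zero sum and norm one. The sum of $wf$ has norm at most $|\mathcal B|^{1/2}$. Subtracting a constant on the complement of $\mathcal B$ makes this sum zero and changes $wf$ by $o(1)$ in norm. Lemma 5 applies to the result. Since $\|M\|\le1$,

$$|\langle f,(L-I)f\rangle|\le D^{-1/2}+3\eta+2/R+R^{-1/2}+o(1).$$

For large $R$, and then large $N$, the distortion is at most $D^{-1/2}+4\eta$.

**Balancing the loads.** The stars touch $o(N)$ clients and add at most $R$ to each of their loads. Take the direct sum of $R^2$ copies of the sheaf, relabeling the clients so that the touched sets are disjoint. The distortion is unchanged, and every load is at most $D_1+1/R$. The degree and the stalk dimension remain bounded independently of $N$.

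**All $N$ and all large $d$.** For the finitely many remaining values of $N$, use Theorem 2. For every $N\ge2$ we now have a sheaf whose degree and real stalk dimension $d_1$ are bounded independently of $N$.

Given $d$, take $\lceil d/d_1\rceil$ copies and restrict every vertex stalk to the same $d$-dimensional subspace. This preserves (1) and multiplies the loads by at most $1+d_1/d$. Since $\eta$ and $1/R$ can be made arbitrarily small, and $d_0$ arbitrarily large, the theorem follows. ∎
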